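\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Tuning}{\textup{\textsc{Tuning}}}

\title{Balancing Time and Features in Optimal Transport:\\ A Cubic Barrier for Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport distances between time series depend on a weight that balances temporal cost against feature cost. Time-integrated Optimal Transport (TiOT) maximizes over this weight, on the grounds that tuning it is expensive. We prove that this expense is inherent in the worst case. For univariate series with $n$ samples at integer times in $[1,T]$ and quadratic cost, the largest number of optimal alignments needed to cover all weights is $(nT^2)^{1-o(1)}$ throughout the range $n\le T\le n^{o(\log n)}$. It is therefore $n^{3-o(1)}$ for regularly sampled series. For arbitrary time stamps it is $n^{\Omega(\log n)}$. Under the strong exponential time hypothesis, deciding whether some weight makes a nearest-neighbor rule correct requires time $n^{3-o(1)}$, already for one regularly sampled query and two training series. Under the exponential time hypothesis, it requires superpolynomial time for irregular sampling. By contrast, on the same regular instances the TiOT weight is found with $O(\log n)$ transport solves. The main tool is a small parametric shortest path instance that attains nearly as many slopes as its integer weights permit.
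\end{abstract}

\section{Introduction}\label{sec:intro}

A time series can be viewed as a point cloud whose coordinates are value and time. Two series can then be compared by optimal transport (OT) with the ground cost
\[
w\,(x-y)^2+(1-w)\,(t-s)^2,\qquad w\in[0,1].
\]
This is the idea behind the transportation $L^p$ distance \cite{Thorpe} and time adaptive OT \cite{TAOT}. The same family of costs connects the Knothe and Brenier maps \cite{CGS}. Both the alignment and the nearest neighbor of a series depend on $w$, which is commonly chosen by cross-validation over a grid.

Nguyen, Chu and Toh \cite{TiOT} proposed Time-integrated Optimal Transport (TiOT), which takes the maximum over $w$ in the spirit of robust OT \cite{PatyCuturi}. They motivate it by two observations: alignments and distance rankings are sensitive to $w$, and tuning $w$ is costly. Each observation raises a mathematical question. How many times can the optimal alignment change as $w$ varies? Is the cost of tuning an artifact of grid search? The squared distance is a concave function of one scalar, so one might hope for a much faster exact method.

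\paragraph{Our contributions}
We answer both questions for univariate series with $n$ equally weighted samples at distinct integer times in $[1,T]$. Regular sampling is the case $T=n$.
\begin{enumerate}[label={-}]
\item We determine the exponent of the worst-case number of optimal alignments. This number is $(nT^2)^{1-o(1)}$ for $n\le T\le n^{o(\log n)}$, and hence $n^{3-o(1)}$ for regular sampling. Without a bound on $T$ it is $n^{\Omega(\log n)}$ (Theorem~\ref{thm:count}).
\item We show that the same quantity bounds the running time of exact tuning from below. Under the strong exponential time hypothesis, time $(nT^2)^{1-o(1)}$ is necessary when $T$ is a fixed integer power of $n$. Under the exponential time hypothesis, there is no $n^{o(\log n)}$ algorithm for general time stamps (Theorem~\ref{thm:hard}). On the same instances TiOT takes time $n^{2.5}\log^{O(1)}n$.
\item We show that if a relative margin $\varepsilon$ is promised, then $O(\varepsilon^{-1/2})$ transport solves suffice for tuning over $[1/4,3/4]$. The exponent $1/2$ is optimal under the strong hypothesis (Corollary~\ref{cor:margin}).
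\end{enumerate}

The closest earlier work concerns parametric shortest paths. Carstensen \cite{Carstensen} and Mulmuley and Shah \cite{MS} constructed graphs with $n^{\Omega(\log n)}$ breakpoints, and Gajjar and Radhakrishnan \cite{GR} made them planar. The bound transfers to assignment problems with arbitrary cost matrices; see also \cite{HY}. Our construction borrows the threefold recursion of these works and the idea of replacing each link by a planar gadget. The results of \cite{MS,GR} use $O(\log^3n)$-bit weights for $2^{\Theta(\log^2n)}$ breakpoints. In our problem the slopes are time costs, which are bounded by $nT^2$, so a sharp exponent leaves no room for any polynomial loss. We obtain $\Lambda^{1-o(1)}$ breakpoints from slopes of size $\Lambda$, and we realize these slopes exactly with time stamps of size $\Lambda^{1/2+o(1)}$.

For planar point sets under rotation the picture is different. Bhattacharjee, Campbell and Shome \cite{BCS} recently proved that $n(n-1)$ matchings cover all angles. Their theorem and ours together decide which linear one-parameter families of bilinear costs in the plane have polynomially many optimal matchings (Corollary~\ref{cor:pencil}). Conditional quadratic lower bounds are known for dynamic time warping \cite{ABW,BK}. They concern the evaluation of one distance, whereas ours concern the choice of its parameter.

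\paragraph{Structure of the paper}
Section~\ref{sec:profile} defines the problems and gives the upper bounds. Section~\ref{sec:counter} builds the shortest path instance. Section~\ref{sec:count} turns it into time series and counts alignments. Section~\ref{sec:hard} proves the hardness of tuning, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

\paragraph{Notation}
Logarithms are to base two, and $u_+=\max\{u,0\}$. A \emph{series of length $n$ and horizon $T$} is a list $\alpha=((x_i,t_i))_{i\le n}$ of real values $x_i$ and distinct integer times $t_i\in[1,T]$. It is \emph{regular} if $T=n$. For a second series $\beta=((y_j,s_j))_{j\le n}$, an \emph{alignment} is a permutation $\sigma$. Its feature cost and time cost are
\[
A(\sigma)=\sum_i(x_i-y_{\sigma(i)})^2,\qquad B(\sigma)=\sum_i(t_i-s_{\sigma(i)})^2 .
\]
By Birkhoff's theorem, OT between the uniform measures on two series is an assignment problem. The distances of \cite{TiOT} therefore take the following form.

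\begin{definition}
The weighted Wasserstein distance and the TiOT distance are given by
\[
\W_{2,w}(\alpha,\beta)^2=\frac1n\min_\sigma\big\{wA(\sigma)+(1-w)B(\sigma)\big\},\qquad
\mathcal D_2(\alpha,\beta)=\max_{w\in[0,1]}\W_{2,w}(\alpha,\beta).
\]
\end{definition}

We also recall two standard hypotheses \cite{IP} about formulas with $\nu$ variables. The exponential time hypothesis (ETH) implies that 3-SAT has no $2^{o(\nu)}$ algorithm. The strong exponential time hypothesis (SETH) states that for every $\delta>0$ there is a clause width for which satisfiability has no $O(2^{(1-\delta)\nu})$ algorithm.

\section{The weight profile}\label{sec:profile}

\begin{definition}
The \emph{profile} of $(\alpha,\beta)$ is the concave piecewise linear function $w\mapsto\W_{2,w}(\alpha,\beta)^2$ on $[0,1]$. We write $N(n,T)$ for the largest number of linear pieces of a profile of two series of length $n$ and horizon $T$.
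\end{definition}

\begin{remark}
We note three elementary facts.
\begin{enumerate}[label={-}]
\item The number of pieces is the least size of a set of alignments that contains an optimal one for every $w$.
\item Put $r=(1-w)/w$ and $V_{\alpha\beta}(r)=\min_\sigma\{A(\sigma)+rB(\sigma)\}$. Then $n\W_{2,w}^2=wV_{\alpha\beta}(r)$ for $w>0$. The pieces of the profile correspond to those of $V_{\alpha\beta}$ on $[0,\infty)$.
\item Up to additive constants, $A(\sigma)=-2\sum x_iy_{\sigma(i)}$ and $B(\sigma)=-2\sum t_is_{\sigma(i)}$. Standardizing the values and times of each series, as in \cite{TiOT}, therefore only rescales $r$ and preserves the number of pieces.
\end{enumerate}
\end{remark}

The smallest instance of cross-validation has one query $\alpha$, one training series $\beta$ with the right label, and one training series $\gamma$ with a wrong label.

\begin{definition}[\Tuning]
Given three series $\alpha,\beta,\gamma$ of length $n$ and horizon $T$ with rational values, decide whether $\W_{2,w}(\alpha,\beta)<\W_{2,w}(\alpha,\gamma)$ for some $w\in[0,1]$.
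\end{definition}

We say that an instance has \emph{$m$-bit values} if its values are fractions with a common denominator, and this denominator and all numerators have at most $m$ bits. The following upper bounds use standard arguments.

\begin{proposition}\label{prop:upper}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $N(n,T)\le nT^2$, and \Tuning{} can be decided by solving $O(nT^2)$ assignment problems.
\item For $m$-bit values, $\mathcal D_2^2$ and a maximizing weight can be computed exactly by solving $O(m+\log T)$ assignment problems. The total time is $n^{2.5}(m+\log T)^{O(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ The slopes of $V_{\alpha\beta}$ are distinct integers in $[0,n(T-1)^2]$. The method of Eisner and Severance \cite{ES} solves the problem at the intersection of two known supporting lines and recurses. It finds the whole function with $O(1)$ solves per piece. It remains to compare two profiles at their breakpoints and endpoints.

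$(ii)$ An optimal $\sigma$ at $w$ gives the supergradient $(A(\sigma)-B(\sigma))/n$ of the profile. Some maximizer is an endpoint or a breakpoint, and so is a fraction with $O(m+\log T)$ bits. Bisect on the sign of the supergradient. After $O(m+\log T)$ steps we have either met a zero supergradient or isolated this fraction, which continued fractions then recover. Each solve takes time $n^{2.5}(m+\log T)^{O(1)}$ by \cite{GT}.
\end{proof}

\section{A counting network}\label{sec:counter}

\begin{definition}
A \emph{network of size $L$ and height $\Lambda$} is a subgraph of the directed grid on $\{0,\dots,L\}^2$, with arcs pointing right or up, that contains a path from $(0,0)$ to $(L,L)$. Each arc $e$ has a weight $c_e-\lambda q_e$, where $c_e,q_e$ are integers with $|q_e|\le\Lambda$ and $|c_e|\le\Lambda^2$. The \emph{value} of the network is
\[
f(\lambda)=\min_P\{c(P)-\lambda q(P)\},
\]
where $P$ ranges over its paths from $(0,0)$ to $(L,L)$, and $c(P),q(P)$ denote sums along $P$.
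\end{definition}

We want a network whose shortest path writes down the digits of $\lambda$. We first build a chain of small integer variables with this property, and then draw the chain on the grid.

\subsection{The chain}

Fix integers $k\ge1$ and $D\ge2$, and set
\begin{equation}\label{eq:params}
S=kD,\qquad M=64\cdot4^kS,\qquad \Lambda=M^k,\qquad K=2\cdot4^k,\qquad b_j=M^{j-1}.
\end{equation}
Note that $D^k\le\Lambda\le2^{O(k^2)}D^k$. A string $d\in\{0,\dots,D\}^k$ represents the integer $X(d)=\sum_{j=1}^kd_jb_j\in[0,\Lambda]$, and different strings represent different integers.

We define chains $\mathcal C_0,\dots,\mathcal C_k$. The chain $\mathcal C_j$ has $3^j$ nodes, and consecutive nodes are joined by links. Each node has a mass $\mu$ and a rate $\rho$. Each link has an inner end, an outer end and a cost function.

The chain $\mathcal C_0$ is one node with $(\mu,\rho)=(1,0)$. To obtain $\mathcal C_j$, replace every node $(\mu,\rho)$ of $\mathcal C_{j-1}$ by the three consecutive nodes
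\[
\big(\mu/4,\;2(\rho-b_j)\big),\qquad\big(\mu/2,\;2b_j\big),\qquad\big(\mu/4,\;2(\rho-b_j)\big).
\]
The two links within this triple have \emph{level} $j$, and their inner end is the middle node. For each of these links $e$ put $\mu_e=\mu/2$, $\rho_e=\rho$ and
\[
\psi_e(z^{\rm out},z^{\rm in})=-\mu_e\big((b_j-\rho_e)z^{\rm out}+b_jz^{\rm in}\big)^2 .
\]
Each old link now joins two consecutive triples. It keeps its level, its orientation and its cost function.

A \emph{labelling} $z$ assigns an integer in $\{0,\dots,S\}$ to every node. The \emph{digit} of a link is $d_e=z_e^{\rm in}-z_e^{\rm out}$. The \emph{energy} of a labelling of $\mathcal C_j$ is
\[
E_j(z;\lambda)=\sum_v\mu_v(\lambda-\rho_vz_v)^2+\sum_e\psi_e(z_e^{\rm out},z_e^{\rm in}).
\]
Let $E^*(\lambda)=\min_zE_k(z;\lambda)$. A labelling of $\mathcal C_k$ \emph{spells} $d$ if, for each $j$, all links of level $j$ have digit $d_j$. A digit is \emph{valid} if it is even and lies in $[0,D]$. A labelling is valid if all its digits are.

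\begin{lemma}[the chain counts]\label{lem:chain}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Every $d\in\{0,\dots,D\}^k$ is spelled by some labelling, and every such labelling has energy $(\lambda-X(d))^2$.
\item $E^*(X(d))=0$ for every $d\in\{0,\dots,D\}^k$.
\item For each real $\lambda$, all valid labellings with energy less than $E^*(\lambda)+1/K$ spell one and the same string.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Part $(iii)$ holds for every $\lambda$, including those at which the minimizer changes. This is what will let us rule out accidental solutions of \Tuning.

\subsection{Drawing the chain on the grid}

A function $g$ on $\{0,\dots,S\}^2$ is \emph{Monge} if all its mixed differences
\[
g(u+1,v+1)-g(u+1,v)-g(u,v+1)+g(u,v)
\]
are nonpositive. The next lemma is a version of the well-known correspondence between Monge arrays and planar distances.

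\begin{lemma}[grid drawings]\label{lem:grid}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $f,f'$ are values of networks of sizes $L,L'$ and height $\Lambda$, then $f+f'$ and $\min\{f,f'\}$ are values of networks of size at most $L+L'+1$ and height $\Lambda$.
\item Let $m\ge3$ be odd. Let $h_v(z;\lambda)$ be affine in $\lambda$ with integer coefficients, and let $g_v$ be integer Monge functions. Then
\[
\min_{z\in\{0,\dots,S\}^m}\Big\{\sum_{v=1}^mh_v(z_v;\lambda)+\sum_{v=1}^{m-1}g_v(z_v,z_{v+1})\Big\}
\]
is the value of a network of size $O(mS)$ whose graph depends only on $m$ and $S$. Each nonzero arc weight is an entry of some $h_v$, such an entry plus an entry of $g_v$, or a difference of two entries of some $g_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

A \emph{penalty} $\pi$ assigns to each link $e$ of $\mathcal C_k$ a function $\pi_e:\mathbb Z\to\{0,1\}$. Define
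\[
f_\pi(\lambda)=\min_z\Big\{K\big(E_k(z;\lambda)-\lambda^2\big)+\sum_e\pi_e(d_e)\Big\},
\]
and write $f_0=K(E^*-\lambda^2)$ for the case of zero penalty.

\begin{proposition}\label{prop:counter}
Each $f_\pi$ is the value of a network of size $O(3^kkD)$ and height $\Lambda$. Changing $\pi$ preserves the graph and the coefficients $q_e$, and changes each $c_e$ by at most $2$. The function $f_0$ has at least $D^k/4$ breakpoints in $[0,\Lambda]$.
\end{proposition}

\begin{proof}
By induction, the masses in $\mathcal C_j$ are powers of $1/2$, are at least $4^{-j}$, and sum to one. The rates are integers with $|\rho|\le3b_j$. The terms in $\lambda^2$ therefore cancel, and node $v$ contributes
\[
h_v(z;\lambda)=K\mu_v(\rho_v^2z^2-2\lambda\rho_vz),
\]
which has integer coefficients.

For a link of level $j$, the integer function $K\psi_e$ has mixed differences $-2K\mu_e(b_j-\rho_e)b_j\le-4$. A penalty changes them by at most $2$, so $K\psi_e+\pi_e$ is Monge. Lemma~\ref{lem:grid}$(ii)$ gives the network and its dependence on $\pi$. Its coefficients satisfy
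\[
|q_e|\le6KSb_k\le\Lambda,\qquad |c_e|\le18KS^2b_k^2+2\le\Lambda^2 .
\]

By Lemma~\ref{lem:chain}$(ii)$, the graph of $f_0$ meets the parabola $-K\lambda^2$ at the $(D+1)^k$ abscissas $X(d)$. A line contains at most two of these points. Hence $f_0$ has at least $(D+1)^k/2-1\ge D^k/4$ breakpoints in $[0,\Lambda]$.
\end{proof}

If $k\to\infty$ and $k=o(\log D)$, this network has size $\Lambda^{o(1)}$ and $\Lambda^{1-o(1)}$ breakpoints. The exponent is the best possible, since the slopes of its value are integers of size $\Lambda^{1+o(1)}$.

\section{The number of optimal alignments}\label{sec:count}

We now compare a sawtooth signal with a perturbed copy of itself, shifted by one sample. The optimal alignments turn out to be grid paths. Perturbing the values sets the coefficients $c_e$, and perturbing the times sets the coefficients $q_e$. Horizontal and vertical steps have different durations, so each $q_e$ can be split into two parts of size about $\sqrt\Lambda$. This splitting accounts for the exponent $2$ of $T$.

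\begin{lemma}[from networks to series]\label{lem:embed}
Let $L\ge64$ be even, and let $f$ be the value of a network of size $L/2$ and integer height $\Lambda$. One can construct in polynomial time two series $\alpha,\beta$ of length $n_0=(L+1)^2-1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The horizon and the absolute values of the samples are $O(L^{16}\sqrt\Lambda)$. The values have $O(\log(L\Lambda))$ bits.
\item There are constants $A_0,B_0$ and a positive integer $R$, depending only on $L$, such that
\[
V_{\alpha\beta}(r)=A_0+rB_0+\frac{2R}{\Lambda}\,f\big(\Lambda(r-1)\big)\qquad\text{for all }r\in[1/3,3].
\]
Here $A_0$ and $B_0$ may depend on the whole network.
\item Suppose that each $c_e$ is changed by at most $2$, within the same height. Then $\alpha$, $B_0$, the times of $\beta$ and the common denominator stay the same. Each value of $\beta$ changes by at most $1$. The constant $A_0$ and every $A(\sigma)$ change by $O(L^{11}/\Lambda)$.
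\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

A network can always be enlarged by appending arcs of weight zero, so the condition $L\ge64$ is harmless. The series of Lemma~\ref{lem:embed} occupy very few of the available times, which lets us interleave many of them.

\begin{lemma}[interleaving]\label{lem:interleave}
Let $(\alpha_g,\beta_g)$, $1\le g\le G$, be pairs of series of length $n_0\ge2$ with values in $[-T,T]$. Suppose that all their times lie in one set $U\subset[1,T/2]$ with $|U|\le2n_0$, and that $8Gn_0^2\le n\le T$. Then there are series $\alpha,\beta$ of length $n$ and horizon $T$, with values of size $O(T^8)$, such that
\[
V_{\alpha\beta}(r)=rB_1+\sum_{g=1}^GV_{\alpha_g\beta_g}(r)\qquad\text{for all }r\in[0,T^{10}].
\]
They are obtained by translating the given pairs and adding samples. The translations, the added samples and the constant $B_1$ do not depend on the given values.
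\end{lemma}

\begin{proof}
Choose greedily $G$ integer shifts in $[0,T/2]$ for which the translates of $U$ are disjoint. This is possible because each chosen shift excludes at most $|U|^2\le4n_0^2$ shifts. Translate the times of the $g$-th pair by the $g$-th shift. Add $n-Gn_0$ further pairs of length one, with value zero, at times not yet used in the respective series. Number all the pairs, add $gT^7$ to all values of pair $g$, and take the unions.

An alignment that respects the pairs has $A+rB\le(4+r)T^3\le2T^{13}$. Any other alignment has $A\ge(T^7-2T)^2>2T^{13}$. So the minimum splits over the pairs, and the added pairs contribute only time cost.
\end{proof}

\begin{theorem}[number of alignments]\label{thm:count}
As $n\to\infty$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For regular series, $n^3\,2^{-O(\log^{2/3}n)}\le N(n,n)\le n^3$.
\item If $T\ge n$ and $\log T=o(\log^2n)$, then $N(n,T)=(nT^2)^{1-o(1)}$.
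\item For some $T=n^{O(\log n)}$ we have $N(n,T)=n^{\Omega(\log n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, we claim that there is an absolute constant $C$ such that, for all $k\ge1$ and $D\ge2$,
\begin{equation}\label{eq:master}
2^{Ck}D^4\le n\le T\quad\text{and}\quad2^{Ck^2}D^{k+32}\le T^2
\qquad\Longrightarrow\qquad N(n,T)\ge2^{-Ck}nD^{k-4}.
\end{equation}
Apply Lemma~\ref{lem:embed} to $f_0$, with $L=O(3^kkD)$. By Proposition~\ref{prop:counter}, the function $V$ of the resulting pair has at least $D^k/4$ breakpoints in $[1,2]$. If $C$ is large, the hypotheses of \eqref{eq:master} give $8n_0^2\le n$, and they bound the horizon and the values of the pair by $T/2$.

Take $G=\lfloor n/(8n_0^2)\rfloor$ copies of the pair. Multiplying all values of one copy by $\kappa\in[1/2,1]$ multiplies its breakpoints by $\kappa^2$. We can thus make the sets of breakpoints of the copies disjoint. A breakpoint of one concave summand is a breakpoint of the sum, so Lemma~\ref{lem:interleave} gives $N(n,T)\ge GD^k/4$. Since $n_0^2\le2^{O(k)}D^4$, this proves \eqref{eq:master}.

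For $(ii)$, choose $k$ such that $\log T/\log n=o(k)$ and $k^2=o(\log T)$. This is possible because $\log T=o(\log^2n)$. Let
\[
D=\Big\lfloor\big(T^22^{-Ck^2}\big)^{1/(k+32)}\Big\rfloor .
\]
Then $D\to\infty$ and $2^{Ck}D^4=n^{o(1)}$. So \eqref{eq:master} applies and yields
\[
N(n,T)\ge nT^2\,2^{-O(k^2+(\log T)/k)}=nT^{2-o(1)}.
\]
For $(i)$, use the same estimate with $T=n$ and $k=\lceil\log^{1/3}n\rceil$. For $(iii)$, take $D=\lfloor n^{1/8}\rfloor$, $k=\lfloor(\log n)/(2C)\rfloor$ and the least $T$ allowed in \eqref{eq:master}.
\end{proof}

The costs of TiOT form one pencil of bilinear forms on $\mathbb R^2$. For linearly independent real $2\times2$ matrices $Q_0,Q_1$, let $N_Q(n)$ be the largest number of vertices of the polygon
\[
\operatorname{conv}\Big\{\Big(\sum_ip_i^\top Q_0\,p'_{\sigma(i)},\ \sum_ip_i^\top Q_1\,p'_{\sigma(i)}\Big):\sigma\text{ a permutation}\Big\}
\]
over all choices of $p_1,\dots,p_n,p_1',\dots,p_n'\in\mathbb R^2$.

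\begin{corollary}[classification of pencils]\label{cor:pencil}
If the determinant takes both signs on the span of $Q_0,Q_1$, then $N_Q(n)=n^{\Omega(\log n)}$. Otherwise $N_Q(n)\le n(n-1)$ for all $n\ge2$.
\end{corollary}

\begin{proof}
The quantity $N_Q$ is invariant under a change of basis of the span, and under invertible linear maps of either point set. If the determinant takes both signs, the span has a basis of two singular matrices and contains an invertible matrix. It is then equivalent to the space of diagonal matrices, and Theorem~\ref{thm:count}$(iii)$ applies.

If the determinant is definite on the span, normalize $Q_0=I$. Then $Q_1$ has nonreal eigenvalues, so the span is equivalent to that of the rotations. By \cite[Theorem~2]{BCS}, for any two planar sets of $n$ points, some set of at most $n(n-1)$ permutations contains a least-squares optimal one for every rotation. This is the required bound.

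Finally, the determinant is a quadratic form of signature $(2,2)$. A semidefinite plane is the graph of a linear map of norm at most one between its two definite summands. It is therefore a limit of definite planes. The number of vertices is lower semicontinuous, so the bound passes to the limit.
\end{proof}

\section{Hardness of tuning}\label{sec:hard}

A large number of pieces does not by itself make a problem hard, as Proposition~\ref{prop:upper}$(ii)$ shows. We now let the pieces test truth assignments.

Take $D=2^{\ell+1}-2$ in \eqref{eq:params}. A valid digit $d_j$ encodes $\ell$ Boolean variables through the binary expansion of $d_j/2$. A string of valid digits thus encodes an assignment of $k\ell$ variables. Let $\Phi$ be a CNF formula in these variables, with $m\ge1$ nonempty clauses and $|\Phi|$ occurrences of literals. We allow the constants true and false as literals, and regard them as belonging to the first block of variables.

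For a literal $y$ of block $j$, let $f_y=f_\pi$, where $\pi$ charges $1$ for every invalid digit and for every valid digit of level $j$ that falsifies $y$. Define
\begin{equation}\label{eq:F}
F_\Phi=\min\Big\{mf_0+1,\ \sum_{\text{clauses }\Gamma}\ \min_{y\in\Gamma}f_y\Big\}.
\end{equation}

\begin{lemma}[testing a formula]\label{lem:formula}
The function $F_\Phi$ is the value of a network of size $O(|\Phi|3^kkD)$ and height $\Lambda$. Replacing literals by other literals changes only the coefficients $c_e$, each by at most $2$. If $\Phi$ is unsatisfiable, then $F_\Phi=mf_0+1$ everywhere. If $\Phi$ is satisfiable, then $F_\Phi(\lambda)=mf_0(\lambda)$ for some $\lambda\in[0,\Lambda]$.
\end{lemma}

\begin{proof}
The claims about the network follow from Lemma~\ref{lem:grid}$(i)$ and Proposition~\ref{prop:counter}. Note that $f_y\ge f_0$ for every $y$.

Suppose that $d$ encodes a satisfying assignment. By Lemma~\ref{lem:chain}$(i)$ and $(ii)$, every true literal has $f_y(X(d))=f_0(X(d))$. Hence $F_\Phi(X(d))=mf_0(X(d))$.

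Conversely, suppose that $F_\Phi(\lambda)<mf_0(\lambda)+1$ for some $\lambda$. Then every clause contains a literal with $f_y(\lambda)<f_0(\lambda)+1$. A minimizing labelling for this literal pays no penalty and has energy less than $E^*(\lambda)+1/K$. By Lemma~\ref{lem:chain}$(iii)$, all these labellings spell the same string. That string satisfies every clause.
\end{proof}

\begin{theorem}[hardness of tuning]\label{thm:hard}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Assume SETH, and fix an integer $\tau\ge1$ and $\delta>0$. No algorithm solves \Tuning{} in time $O((nT^2)^{1-\delta})$ on instances with $T=n^\tau$ and $O(\log n)$-bit values. In particular, no algorithm solves it in time $O(n^{3-\delta})$ on regular series.
\item Assume ETH. No algorithm solves \Tuning{} in time $n^{o(\log n)}$ on instances whose times and values have $O(\log^2n)$ bits.
\end{enumerate}
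\end{theorem}

\begin{proof}
Let $\Phi$ be a formula of fixed clause width in $\nu$ variables, with $\nu$ large. We may assume that $|\Phi|=\nu^{O(1)}$. Step 1 chooses parameters, and Step 2 builds three series that test $\Phi$ for $r\in[1/3,3]$. Step 3 excludes all other weights, and Step 4 compares running times.

\textbf{Step 1.} Following the splitting idea of \cite{Williams}, divide the variables into $h$ outer and $k\ell$ inner ones, adding unused variables if necessary. For $(i)$ take
\[
h=\Big\lceil\frac{\nu}{2\tau+1}\Big\rceil,\qquad k=\lceil\nu^{1/3}\rceil,\qquad\ell=\Big\lceil\frac{2\tau\nu}{(2\tau+1)k}\Big\rceil .
\]
Let $L/2$ be the network size in Lemma~\ref{lem:formula} for formulas with the clause lengths of $\Phi$. Then
\[
L=2^{O(\nu^{2/3})},\qquad \log\Lambda=\frac{2\tau\nu}{2\tau+1}+O(\nu^{2/3}).
\]
Set $n=2^{h+\lceil C'\nu^{2/3}\rceil}$ and $T=n^\tau$, where $C'$ is a large constant.

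For $(ii)$ take $h=0$ and $k=\ell=\lceil\sqrt\nu\,\rceil$. Then $L=2^{\Theta(\sqrt\nu)}$ and $\Lambda=2^{\Theta(\nu)}$. Set $n=8n_0^2+5$ and $T=2^{C'\nu}$, where $C'$ is a large integer.

In both cases put $n'=n-5$ and $T'=T-5$. Then $8\cdot2^hn_0^2\le n'\le T'$, the bound on times and values in Lemma~\ref{lem:embed}$(i)$ is at most $T'/2$, and
\begin{equation}\label{eq:small}
2^hL^{11}/\Lambda\longrightarrow0 .
\end{equation}

\textbf{Step 2.} For each assignment $g$ of the outer variables, obtain $\Phi_g$ by replacing the outer literals with constants. Obtain $\Phi_\bot$ by replacing every literal with false. Apply Lemma~\ref{lem:embed} to the networks of $F_{\Phi_g}$ and $F_{\Phi_\bot}$. By part $(iii)$ of that lemma, we get pairs $(\alpha_0,\beta_g)$ and $(\alpha_0,\gamma_0)$ with the same first series, the same times and the same $B_0$.

Apply Lemma~\ref{lem:interleave} with length $n'$ and horizon $T'$, once to the pairs $(\alpha_0,\beta_g)$ and once to $2^h$ copies of $(\alpha_0,\gamma_0)$. This gives pairs $(\alpha',\beta')$ and $(\alpha',\gamma')$, where $\beta'$ and $\gamma'$ have the same times. Let $\Delta_0$ be the sum over $g$ of the differences between the constants $A_0$ of $\beta_g$ and of $\gamma_0$. Define
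\[
\Delta(r)=V_{\alpha'\beta'}(r)-V_{\alpha'\gamma'}(r)-\Delta_0,\qquad r_1=(T')^{10}.
\]
This function has three properties.
\begin{enumerate}[label=(\alph*)]
\item On $[1/3,3]$ we have
\[
\Delta(r)=\frac{2R}\Lambda\sum_g\big(F_{\Phi_g}-mf_0-1\big)\big(\Lambda(r-1)\big).
\]
Every summand is nonpositive by \eqref{eq:F}. By Lemma~\ref{lem:formula}, $\Delta$ vanishes on $[1/3,3]$ if $\Phi$ is unsatisfiable. Otherwise $\Delta(r)\le-2R/\Lambda$ for some $r\in[1,2]$.
\item On $[0,r_1]$ both minima split over the pairs. Lemma~\ref{lem:embed}$(iii)$ and \eqref{eq:small} give $|\Delta(r)|\le1$ there, and also $|\Delta_0|\le1$.
\item For all $r\ge0$ we have $|\Delta(r)|=O(T^9)$. Indeed, all values are $O(T^8)$, and the values of $\beta'$ and $\gamma'$ differ by at most $1$ in each of at most $T$ positions.
\end{enumerate}

\textbf{Step 3.} Append five samples to each series at the times $T-4,\dots,T$, in three consecutive groups of sizes $2$, $2$ and $1$. Their values, up to an offset for each group, are as follows:
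\[
\begin{array}{c|ccc}
 &\text{first group}&\text{second group}&\text{third group}\\\hline
\alpha&(0,1)&(0,1)&0\\
\beta&(0,0)&(r_1,0)&(\kappa+1)/2\\
\gamma&(1,0)&(2,0)&(\kappa-1)/2
\end{array}
\]
The number $\kappa$ is chosen below. Each offset is an integer common to the three series, large enough to place the group above all earlier values.

Optimal alignments match each group to itself. To see this, suppose that an earlier sample of $\alpha$ is matched into the last group. Then a sample in the last group of $\alpha$ is matched to an earlier sample, and exchanging the two partners lowers both $A$ and $B$. The same argument then applies to the preceding groups.

A group that compares $(0,1)$ with $(u,0)$ costs $(u-1)^2+2\min\{r,u\}$. The third group adds $\kappa$ to $V_{\alpha\beta}-V_{\alpha\gamma}$. Moreover,
\[
\min\{r,r_1\}-\min\{r,1\}-\min\{r,2\}+1=\operatorname{dist}\big(\min\{r,r_1\},[1,2]\big).
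\]
We can therefore choose $\kappa$ so that
\[
V_{\alpha\beta}(r)-V_{\alpha\gamma}(r)=\Delta(r)+2\operatorname{dist}\big(\min\{r,r_1\},[1,2]\big)\qquad\text{for all }r\ge0 .
\]

If $\Phi$ is satisfiable, this difference is negative somewhere, by (a). If $\Phi$ is unsatisfiable, it is nonnegative on $[1/3,3]$ by (a), on the rest of $[0,r_1]$ by (b), and beyond $r_1$ by (c). At $w=0$ the two distances coincide, since $\beta$ and $\gamma$ have the same times. So $(\alpha,\beta,\gamma)$ is a positive instance exactly when $\Phi$ is satisfiable. Its values have $O(\log T)$ bits.

\textbf{Step 4.} In case $(i)$ the construction takes time $n\,2^{o(\nu)}\le2^{\nu/3+o(\nu)}$, since the greedy choice in Lemma~\ref{lem:interleave} needs to inspect only the first $n$ shifts. As $nT^2=2^{\nu+o(\nu)}$, an algorithm with the stated running time contradicts SETH. In case $(ii)$ we have $n=2^{\Theta(\sqrt\nu)}$ and $\log T=O(\log^2n)$, and the construction takes time $2^{O(\sqrt\nu)}$. An $n^{o(\log n)}$ algorithm would then decide 3-SAT in time $2^{o(\nu)}$.
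\end{proof}

In practice one may only care about weights that separate the two neighbors by a margin. In \emph{$\varepsilon$-tuning} the weight ranges over $[1/4,3/4]$, and the task is to distinguish between two cases:
\begin{enumerate}[label={-}]
\item $\W_{2,w}(\alpha,\beta)^2<(1-\varepsilon)\W_{2,w}(\alpha,\gamma)^2$ for some $w$;
\item $\W_{2,w}(\alpha,\beta)\ge\W_{2,w}(\alpha,\gamma)$ for all $w$.
\end{enumerate}

\begin{corollary}[tuning with a margin]\label{cor:margin}
The $\varepsilon$-tuning problem can be decided by solving $O(\varepsilon^{-1/2})$ assignment problems. Under SETH, for no $\delta>0$ can it be decided in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input size.
\end{corollary}

\begin{proof}
A profile $\varphi$ is concave and nonnegative on $[0,1]$. On $[1/4,3/4]$ it is therefore at least $\frac14\max\varphi$, and its slopes are at most $4\max\varphi$ in absolute value. The sandwich algorithm \cite{Rote} uses $m$ evaluations of a concave function and of a supergradient to approximate the function within $O(ab/m^2)$, where $a$ is the length of the interval and $b$ is the range of the slopes. So $O(\varepsilon^{-1/2})$ solves approximate both profiles to relative error $\varepsilon/10$, which is enough.

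For the lower bound take $h=0$, $k=\lceil\nu^{1/3}\rceil$ and $\ell=\lceil\nu/k\rceil$. Then $L=2^{o(\nu)}$ and $\Lambda=2^{\nu+o(\nu)}$. Apply Lemma~\ref{lem:embed} to $F_\Phi$ and $F_{\Phi_\bot}$, and append only the third group of Step 3, with $\kappa=-\Delta_0$. The instance has size $2^{o(\nu)}$.

On $[1/3,3]$ the two functions $V$ are at most $L^{O(1)}\Lambda$. They coincide there if $\Phi$ is unsatisfiable. Otherwise the first is smaller by $2R/\Lambda$ at some point. The promise thus holds with $\varepsilon=\Lambda^{-2}L^{-O(1)}=2^{-2\nu-o(\nu)}$, and the stated running time would be $2^{(1-2\delta)\nu+o(\nu)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A single balancing weight can select $(nT^2)^{1-o(1)}$ different alignments of two univariate series, which is essentially as many as integrality allows. Under SETH, no algorithm can tune the weight in substantially less time than this number, even against two training series. Maximizing over the weight needs only bisection. These results give a worst-case computational justification for the minimax rule of \cite{TiOT}. They do not compare the accuracy of the two approaches, and they do not describe typical data.

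Three questions are not settled here. Our exact tuning algorithm spends one assignment solve per piece, so it matches the lower bound in the exponent of $T$ but not in that of $n$. We do not prove an upper bound matching $n^{\Omega(\log n)}$ for unrestricted time stamps. Finally, we treat only the quadratic cost. For another integer exponent $p$, the argument of Proposition~\ref{prop:upper} gives at most $nT^p$ pieces, and it is natural to ask whether this exponent is also sharp.

\begin{thebibliography}{99}
\bibitem{ABW} A. Abboud, A. Backurs and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In \emph{Proc. FOCS}, 2015.
\bibitem{BCS} S. S. Bhattacharjee, D. Campbell and R. Shome. Globally optimal correspondence-free planar point set alignment. arXiv:2610.10408, 2026.
\bibitem{BK} K. Bringmann and M. K\"unnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. In \emph{Proc. FOCS}, 2015.
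\bibitem{CGS} G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41, 2010.
\bibitem{Carstensen} P. J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.
\bibitem{ES} M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{J. ACM}, 23, 1976.
\bibitem{GT} H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. \emph{SIAM J. Comput.}, 18, 1989.
\bibitem{GR} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proc. FOCS}, 2019. arXiv:1811.05115.
\bibitem{HY} P. Hrube\v{s} and A. Yehudayoff. Shadows of Newton polytopes. In \emph{Proc. CCC}, 2021.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
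\bibitem{MS} K. Mulmuley and P. Shah. A lower bound for the shortest path problem. \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{TiOT} T. P. D. Nguyen, H. T. M. Chu and K.-C. Toh. Time-integrated optimal transport: a robust minimax framework. arXiv:2512.21986, 2025.
\bibitem{PatyCuturi} F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In \emph{Proc. ICML}, 2019.
\bibitem{Rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48, 1992.
\bibitem{Thorpe} M. Thorpe, S. Park, S. Kolouri, G. K. Rohde and D. Slep\v{c}ev. A transportation $L^p$ distance for signal analysis. \emph{J. Math. Imaging Vision}, 59, 2017.
\bibitem{Williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\bibitem{TAOT} Z. Zhang, P. Tang and T. Corpetti. Time adaptive optimal transport: a framework of time series similarity measure. \emph{IEEE Access}, 8, 2020.
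\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We use the identity
\[
(\lambda-u-v)^2=\tfrac12(\lambda-2u)^2+\tfrac12(\lambda-2v)^2-(u-v)^2 .
\]
Apply it to each link $e$ of level $j$ in $\mathcal C_j$, with $u=(\rho_e-b_j)z_e^{\rm out}$ and $v=b_jz_e^{\rm in}$. Multiplying by $\mu_e$ and summing gives
\begin{equation}\label{eq:expand}
E_j(z;\lambda)=\sum_{e\text{ of level }j}\mu_e\big(\lambda-b_jd_e-\rho_ez_e^{\rm out}\big)^2+\sum_{e\text{ of level}<j}\psi_e(z_e^{\rm out},z_e^{\rm in}).
\end{equation}
We draw two consequences.

First, suppose that all links of level $j$ have the same digit $d_j$. Then the two end nodes of each triple have the same label. Contracting each triple to a node with this label gives a labelling $\bar z$ of $\mathcal C_{j-1}$ with the same lower-level digits, and
\begin{equation}\label{eq:contract}
E_j(z;\lambda)=E_{j-1}(\bar z;\lambda-b_jd_j).
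\end{equation}

Second, put $\eta=4Sb_{j-1}=4^{-k}b_j/16$. On each level the numbers $\mu_e$ are at least $4^{-k}$ and sum to one. On level $j$ we have $|\rho_ez_e^{\rm out}|\le3Sb_{j-1}\le\eta$. The links of level $i$ have total cost at least $-9S^2b_i^2$, and $\sum_{i<j}9S^2b_i^2\le\eta^2$. Hence every labelling satisfies
\begin{equation}\label{eq:lower}
E_j(z;\lambda)\ge\sum_{e\text{ of level }j}\mu_e\big(|\lambda-b_jd_e|-\eta\big)_+^2-\eta^2 .
\end{equation}

$(i)$ Give the node of $\mathcal C_0$ the label $0$. At level $j$, let the end nodes of each triple inherit the old label, and give the middle node that label plus $d_j$. All labels lie in $[0,kD]$, and the result spells $d$. The formula for the energy follows from \eqref{eq:contract} and $E_0=\lambda^2$.

$(ii)$ Let $\lambda=X(d)$, and let $z$ be a labelling that does not spell $d$. Let $j$ be the highest level with a link $e$ such that $d_e\ne d_j$. Contract the higher levels by \eqref{eq:contract}. The parameter becomes $\lambda'=\sum_{i\le j}d_ib_i$, and $|\lambda'-b_jd_j|\le2Db_{j-1}\le\eta$. Thus $|\lambda'-b_jd_e|\ge b_j-\eta$, and \eqref{eq:lower} gives
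\[
E_k(z;\lambda)\ge4^{-k}(b_j-2\eta)^2-\eta^2>0 .
\]
Together with $(i)$, this proves $(ii)$.

$(iii)$ Let $z$ be a valid labelling that spells no string, and let $j$ be the highest level on which its digits are not all equal. Contract the higher levels, whose digits are $d_{j+1},\dots,d_k$. Let $\lambda'$ be the resulting parameter. Put
\[
\omega=\min_{u\in\{0,\dots,D\}}|\lambda'-b_ju|,
\]
and let $u^*$ attain the minimum. Applying $(i)$ to the string $(0,\dots,0,u^*,d_{j+1},\dots,d_k)$ shows that $E^*(\lambda)\le\omega^2$.

Every link of level $j$ has $|\lambda'-b_jd_e|\ge\omega$. Two of the digits on this level differ by at least $2$. Take the one farther from $\lambda'/b_j$ and move it one step toward the other. It stays in $[0,D]$, and its distance from $\lambda'/b_j$ drops by exactly one. Therefore some link has $|\lambda'-b_jd_e|\ge\omega+b_j$.

We now use \eqref{eq:lower} together with
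\[
(\omega-\eta)_+^2\ge\omega^2-2\omega\eta,\qquad
(\omega+b_j-\eta)^2=\omega^2-2\omega\eta+2\omega b_j+(b_j-\eta)^2 .
\]
This gives
\[
E_k(z;\lambda)\ge\omega^2-2\omega\eta+4^{-k}\big(2\omega b_j+(b_j-\eta)^2\big)-\eta^2
\ge\omega^2+\tfrac12\,4^{-k}b_j^2\ge E^*(\lambda)+\frac1K .
\]
So every valid labelling with smaller energy spells a string.

It remains to prove uniqueness. Let $d,d'$ be strings of valid digits with $X(d)<X(d')$, and let $j$ be the highest position where they differ. Then $d'_j\ge d_j+2$. The string $d''=(0,\dots,0,d_j+1,d_{j+1},\dots,d_k)$ satisfies $X(d)<X(d'')<X(d')$. These three numbers are integers, so
\[
\max\big\{(\lambda-X(d))^2,(\lambda-X(d'))^2\big\}\ge(\lambda-X(d''))^2+1\ge E^*(\lambda)+1 .
\]
At most one of $d,d'$ can thus have energy less than $E^*(\lambda)+1/K$. \qed

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}

$(i)$ For the sum, identify the last corner of the first network with the first corner of the second. For the minimum, place the two networks in the upper left and lower right corners of a grid of size $L+L'+1$. Connect each of them to the source and to the sink by arcs of weight zero along the boundary.

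$(ii)$ Arrange $m-1$ blocks in a staircase. Each block is a full directed grid with local coordinates $(i,j)\in\{0,\dots,S\}^2$. Block $v+1$ lies directly above block $v$ if $v$ is odd, and directly to its right if $v$ is even.

The variable $z_v$ is represented by a bundle of $S+1$ parallel arcs from block $v-1$ to block $v$. For odd $v$ these arcs are horizontal, and the one in row $j$ represents $z_v=j$. For even $v$ they are vertical, and the one in column $i$ represents $z_v=S-i$. The arc representing $z_v$ receives the weight $h_v(z_v;\lambda)$. The first bundle starts on a column of zero-weight arcs issuing from the source. The last bundle ends on such a column, whose top is joined to the sink by a path of weight zero. Every path from source to sink uses exactly one arc of each bundle.

Let $v$ be odd, and put $\tilde g(i,j)=g_v(j,S-i)$. In block $v$, give the vertical arcs weight zero, and give the arc $(i-1,j)\to(i,j)$ the weight $\tilde g(i,j)-\tilde g(i-1,j)$. Add $\tilde g(0,j)$ to the arc that enters the block in row $j$.

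Since $g_v$ is Monge, the weights of the horizontal arcs inside the block are nondecreasing in $j$. A path that enters in row $j$ and leaves in column $i$ uses only rows at least $j$. Apart from the terms $h$, it therefore pays at least $\tilde g(i,j)=g_v(z_v,z_{v+1})$. It pays exactly this amount if it first moves right and then up.

For even $v$, put $\tilde g(i,j)=g_v(S-i,j)$ and exchange the roles of rows and columns. Minimizing within each block, and then over the arcs of the bundles, proves the claim. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

In this appendix a path always runs from the lower left to the upper right corner of a grid. Step 1 moves weights onto arcs of one direction. Steps 2 and 3 define the times and the values. Step 4 shows that optimal alignments are paths, and Step 5 checks the remaining claims.

\textbf{Step 1.} Let $\phi$ be a function on the arcs of a full grid of size $L'$. We claim that there is a function supported on the horizontal arcs that has the same sum as $\phi$ along every path and is bounded by $4L'\max|\phi|$. It depends linearly on $\phi$, and it is integral if $\phi$ is.

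Let $p(v)$ be the sum of $\phi$ over the vertical arcs below $v$ in its column. Replace $\phi(uv)$ by $\phi(uv)+p(u)-p(v)$, which vanishes on vertical arcs. Then add $p(L',L')$ to every horizontal arc leaving column $0$. This proves the claim. By symmetry, $\phi$ can also be moved onto the vertical arcs.

\textbf{Step 2.} Let $C_2$ be a large integer constant, fixed in Step 4, and set
\[
J=L+1,\qquad R=C_2L^7,\qquad H=R\lceil\sqrt\Lambda\,\rceil,\qquad Z=RHJ .
\]
Subdivide each arc of the network once. This gives a subgraph $\mathcal G$ of the grid $\{0,\dots,L\}^2$.

The samples of $\alpha$ are indexed by all grid vertices except $(L,L)$, and those of $\beta$ by all grid vertices except $(0,0)$. A path $P$ of the full grid defines an alignment $\sigma_P$. It sends each vertex of $P$ other than the last to its successor, and it fixes all vertices off $P$.

Extend $q$ by zero to all arcs of the coarse grid of size $L/2$. Write $q_e=Hq'_e+q''_e$ with integers $0\le q''_e<H$ and $|q'_e|\le H$. Then
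\[
q_e=Hq_e^{\rm h}+(JH+1)q_e^{\rm v},\qquad\text{where}\quad q_e^{\rm h}=q'_e-Jq''_e,\quad q_e^{\rm v}=q''_e .
\]
Both parts are at most $2Z/R$ in absolute value. By Step 1, move $q^{\rm h}$ onto the horizontal arcs and $q^{\rm v}$ onto the vertical arcs of the coarse grid. If $v$ is the midpoint of a coarse arc, let $-\theta_v$ be the number now on that arc. Put $\theta_v=0$ at all other vertices. The $\theta_v$ are integers of size $O(LZ/R)$.

Define the times of $\alpha$ and $\beta$ by
\[
t_{(i,j)}=R\big(Hi+(JH+1)j\big),\qquad s_v=t_v+\theta_v .
\]
Expanding the squares gives
\[
B(\sigma_P)=B_0+2RH\sum_{\substack{uv\in P\\ \text{horizontal}}}\theta_v+2R(JH+1)\sum_{\substack{uv\in P\\ \text{vertical}}}\theta_v ,
\]
where $B_0=\sum_v\theta_v^2+LR^2\big(H^2+(JH+1)^2\big)$. A path in $\mathcal G$ enters each midpoint in the direction of its coarse arc. Therefore
\begin{equation}\label{eq:B}
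B(\sigma_P)=B_0-2Rq(P)\ \text{ if }P\subset\mathcal G,\qquad |B(\sigma_P)-B_0|=O(L^2Z^2/R)\ \text{ for every }P .
\end{equation}

\textbf{Step 3.} Define a function $a$ on the arcs of the fine grid. On the first half of a network arc $e$ it equals $2R(c_e/\Lambda+q_e)$, and on the second half it is zero. These numbers are at most $4R\Lambda\le4Z^2/R$ in absolute value. On every arc outside $\mathcal G$ it equals $C_1L^2Z^2/R$, where $C_1$ is a large integer constant that does not depend on $C_2$.

Move $a$ onto the horizontal arcs by Step 1. Let $2Z\xi_v$ be the resulting number on the horizontal arc entering $v$, and put $\xi_v=0$ in column $0$. Then $|\xi_v|=O(L^3Z/R)$. Define the values of $\alpha$ and $\beta$ by
\[
x_{(i,j)}=Zi,\qquad y_v=x_v+\xi_v .
\]
For every path of the full grid, expanding the squares gives
\[
A(\sigma_P)=A_0+a(P),\qquad A_0=\sum_v\xi_v^2+LZ^2 .
\]
If $P\subset\mathcal G$, then \eqref{eq:B} yields
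\begin{equation}\label{eq:path}
A(\sigma_P)+rB(\sigma_P)=A_0+rB_0+\frac{2R}\Lambda\big(c(P)-\Lambda(r-1)q(P)\big).
\end{equation}
For $r\le3$ and any path, the arcs in $\mathcal G$ and the time cost together contribute $O(L^2Z^2/R)$ to $A+rB-A_0-rB_0$, with an absolute implied constant. If $C_1$ is large enough, every path that leaves $\mathcal G$ thus costs more than every path in $\mathcal G$.

\textbf{Step 4.} After division by $Z$, the samples of both series with index $(i,j)$ lie within $O(L^3/R)$ of the ideal point $(i,\,j+i/J)$. For the ideal points, a step $(u,v)\in\mathbb Z^2$ between indices costs $u^2+r(v+u/J)^2$. Subtract the linear function $u+r(v+u/J^2)$. Its sum is the same for all alignments, because their steps add up to $(L,L)$. What remains is
\[
(1+r/J^2)(u^2-u)+r(v^2-v)+2ruv/J .
\]

Let $r\in[1/3,3]$. This expression vanishes at $(0,0)$, $(1,0)$ and $(0,1)$, and it equals $2r/J$ at $(1,1)$. For any other step, $m=\max\{|u|,|v|\}$ is attained by a coordinate outside $\{0,1\}$. The expression is then at least $m^2(1/6-6/J)$. Since $J\ge64$, every step other than the first three has excess at least $1/(2J)$.

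An alignment that uses only the first three steps has no nontrivial cycle, so it equals $\sigma_P$ for some path $P$. For the ideal points, all path alignments thus have the same cost, and every other alignment costs at least $1/(2J)$ more.

An alignment has $O(L^2)$ steps, each of length $O(L)$. Passing from the ideal points to the actual ones therefore changes $(A+rB)/Z^2$ by $O(L^6/R)$. For large $C_2$ this is less than $1/(4J)$, so every optimal alignment is a path alignment. Together with Step 3 and \eqref{eq:path}, this proves $(ii)$.

\textbf{Step 5.} The ideal times are distinct multiples of $1/J$. For large $C_2$, the actual times within each series are therefore distinct. A common translation, depending only on $L$ and $\Lambda$, makes them positive. All times and values are $O(LZ)=O(L^{16}\sqrt\Lambda)$, and the values have the common denominator $2Z\Lambda$. This proves $(i)$.

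The coefficients $c_e$ enter only through $\xi$. If each changes by at most $2$, then $a$ changes by at most $4R/\Lambda$ on each arc. By Step 1, each $\xi_v$ changes by at most $8LR/(Z\Lambda)\le1$. Apart from the fixed term $LZ^2$ in $A_0$, the quantities $A_0$ and $A(\sigma)$ are sums of $O(L^2)$ squares of numbers of size $O(LZ)$. They therefore change by $O(L^4R/\Lambda)=O(L^{11}/\Lambda)$. This proves $(iii)$. \qed

\end{document}
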